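# A SHORT PROOF OF STRONG CONVERGENCE OF THE HYBRID METHOD FOR ASYMPTOTICALLY NONEXPANSIVE MAPPINGS AND SEMIGROUPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Liu, Wang and Su on strong convergence of the hybrid Ishikawa iteration for an asymptotically nonexpansive self-mapping of a bounded closed convex subset of a Hilbert space. One inequality for asymptotic centers yields both the existence of a fixed point and the convergence of the iterates. Weak convergence, demiclosedness and earlier fixed point theorems are not used. The same proof covers semigroups when the averaging times tend to infinity. In both cases we assume $\sup_n\alpha_n<1$ for the outer parameters, while the inner parameters $\beta_n\in[0,1]$ are arbitrary.

*AMS Mathematics Subject Classification:* 47H09, 47H10, 47H20.

*Key words and phrases:* Hybrid method, Ishikawa iteration, asymptotic center, asymptotically nonexpansive mapping, asymptotically nonexpansive semigroup.

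## 1. Introduction and Preliminaries

Throughout, $C$ is a nonempty bounded closed convex subset of a real Hilbert space $H$, and $d=\operatorname{diam}C$. We write $P_K(x)$ for the unique point of a set $K$ nearest to $x$. A mapping $T:C\to C$ is *asymptotically nonexpansive* [4] if there are numbers $k_n\ge1$ with $k_n\to1$ such that
$$\|T^nx-T^ny\|\le k_n\|x-y\|,\qquad x,y\in C,\ n\ge0.$$
Its fixed point set is $F(T)$.

An *asymptotically nonexpansive semigroup* is a family $\Im=\{T(t):t\ge0\}$ of self-mappings of $C$ such that

(i) $T(0)=I$ and $T(s+t)=T(s)T(t)$;

(ii) each orbit $t\mapsto T(t)x$ is continuous;

(iii) $T(t)$ is $L(t)$-Lipschitzian for $t>0$, where $L$ is bounded and measurable, $L\ge1$, and $L(t)\to1$ as $t\to\infty$.

The normalization in (iii) is the one made in [10]. The set of common fixed points is $F(\Im)$.

The hybrid method goes back to Haugazeau [6]; see also [2]. Nakajo and Takahashi [12] applied it to nonexpansive mappings and semigroups, and Kim and Xu [8] to asymptotically nonexpansive ones. Liu, Wang and Su [10] then introduced the following Ishikawa version, with $\alpha_n,\beta_n\in[0,1]$:
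$$\begin{cases}
x_0\in C,\\
z_n=\beta_nx_n+(1-\beta_n)S_nx_n,\\
y_n=\alpha_nx_n+(1-\alpha_n)S_nz_n,\\
C_n=\{z\in C:\|y_n-z\|^2\le\|x_n-z\|^2+\theta_n\},\\
D_n=\{z\in C:\|z_n-z\|^2\le\|x_n-z\|^2+\phi_n\},\\
Q_n=\{z\in C:\langle x_n-z,x_0-x_n\rangle\ge0\},\\
x_{n+1}=P_{C_n\cap D_n\cap Q_n}(x_0),
\end{cases}\tag{1.1}$$
where
$$\gamma_n=\beta_n+(1-\beta_n)k_n^2,\qquad \phi_n=(\gamma_n-1)d^2,\qquad\theta_n=(1-\alpha_n)(k_n^2\gamma_n-1)d^2.$$
For a mapping, $S_n=T^n$. For a semigroup, one takes $0<t_n\to\infty$ and
$$S_nx=\frac1{t_n}\int_0^{t_n}T(s)x\,ds,\qquad k_n=\frac1{t_n}\int_0^{t_n}L(s)\,ds.\tag{1.2}$$
These are the processes (1.7) and (1.8) of [10]. Theorems 2.2 and 3.3 there state that $\{x_n\}$ converges strongly to the fixed point nearest to $x_0$ if $\alpha_n\le a<1$ and $\beta_n\ge b>0$.

For a mapping, the proof in [10], like that in [8], has four separate ingredients:

- the Goebel–Kirk theorem [4], which provides a fixed point;
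- a chain of estimates leading to $\|Tx_n-x_n\|\to0$;
- the demiclosedness principle [9];
- an argument with weakly convergent subsequences and the Kadec–Klee property.

For semigroups it also needs an ergodic lemma from [8]. The streamlined treatments of hybrid methods in [2, 7, 11] likewise go through weak cluster points. Direct Cauchy sequence arguments are known [1], but they concern algorithms that project onto nested sets, a property not built into (1.1).

The purpose of this paper is to replace all four ingredients by one statement, Lemma 2.2: *if $z_{n+1}-z_n\to0$, then the asymptotic center of $\{T^nz_n\}$ is a fixed point.* A constant sequence $\{z_n\}$ gives $F(T)\neq\emptyset$. The sequence $\{z_n\}$ of (1.1) gives a fixed point no farther from $x_0$ than $\lim\|x_n-x_0\|$, and the sets $Q_n$ force $\{x_n\}$ to converge to it. The hypothesis $\beta_n\ge b$ is not needed.

The tools are classical. Asymptotic centers are due to Edelstein [3], and Lemma 2.1 is the familiar growth estimate for a strongly convex function. For constant $\{z_n\}$, Lemma 2.2 is the usual asymptotic center proof of the Goebel–Kirk theorem; related uses of centers appear in [5, 13]. Averaging squared distances along orbits, as in Section 3, is a standard device of nonlinear ergodic theory [14]. The verification that (1.1) is well defined and that $x_{n+1}-x_n\to0$ follows [8, 10, 12]. What we have not seen elsewhere is the use of the center of $\{T^nz_n\}$, with a moving starting point, to obtain existence and strong convergence together.

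Besides completeness, we use two facts about $H$. The first is the identity
$$\|(1-t)x+ty\|^2=(1-t)\|x\|^2+t\|y\|^2-t(1-t)\|x-y\|^2.\tag{1.3}$$
The second is that, for a nonempty closed convex set $K$, the point $P_K(x)$ exists and satisfies
$$\langle P_K(x)-z,\,x-P_K(x)\rangle\ge0,\qquad z\in K.\tag{1.4}$$

## 2. Strong convergence for asymptotically nonexpansive mappings

We begin with the inequality for asymptotic centers. The numbers $v_n$ below are zero in this section and will be variances in Section 3.

**Lemma 2.1.** *Let $\{u_n\}\subset C$, let $\{v_n\}$ be a bounded real sequence, and put $f(y)=\limsup_n(\|u_n-y\|^2+v_n)$. There is $w\in C$ such that*
$$\|y-w\|^2\le f(y)-f(w),\qquad y\in C.\tag{2.1}$$

*Proof.* The function $f$ is bounded and $2d$-Lipschitzian on $C$. Let $\rho=\inf_Cf$. By (1.3), for $y,y'\in C$ and $0<t<1$,
$$\rho\le f\big((1-t)y'+ty\big)\le(1-t)f(y')+tf(y)-t(1-t)\|y-y'\|^2.$$
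Taking $t=\frac12$ shows that a minimizing sequence is Cauchy, so $f(w)=\rho$ for some $w\in C$. Taking $y'=w$ then gives $(1-t)\|y-w\|^2\le f(y)-f(w)$. Let $t\to0$. □

**Lemma 2.2.** *Let $T:C\to C$ be asymptotically nonexpansive, and let $\{z_n\}$ be any sequence in $C$ with $z_{n+1}-z_n\to0$. There is $w\in F(T)$ such that*
$$\|y-w\|\le\limsup_{n\to\infty}\|T^nz_n-y\|,\qquad y\in C.\tag{2.2}$$
*In particular, taking $\{z_n\}$ constant, $F(T)\ne\emptyset$.*

*Proof.* Apply Lemma 2.1 to $f(y)=\limsup_n\|T^nz_n-y\|^2$. Since $f(w)\ge0$, (2.1) gives (2.2). For fixed $m$,
$$\|T^{n+m}z_{n+m}-T^mw\|\le k_m\|T^nz_{n+m}-w\|\le k_m\big(\|T^nz_n-w\|+k_n\|z_{n+m}-z_n\|\big).$$
Letting $n\to\infty$ yields $f(T^mw)\le k_m^2f(w)$. Hence, by (2.1),
$$\|T^mw-w\|^2\le(k_m^2-1)f(w)\to0\qquad(m\to\infty).$$
As $T$ is continuous, $Tw=\lim_mT^{m+1}w=w$. □

**Theorem 2.3.** *Let $C$ be a nonempty bounded closed convex subset of a Hilbert space, and let $T:C\to C$ be asymptotically nonexpansive. Let $\alpha_n\in[0,a]$ for some $a<1$, and let $\beta_n\in[0,1]$. Then the sequence $\{x_n\}$ given by (1.1) with $S_n=T^n$ is well defined and converges strongly to $P_{F(T)}(x_0)$.*

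*Proof.* Write $F=F(T)$. By Lemma 2.2, $F\neq\emptyset$.

*Step 1: the iteration is well defined and $F\subset Q_n$.* We have $Q_0=C$. Suppose that $x_n$ is defined and $F\subset Q_n$. For $p\in F$, convexity of $\|\cdot\|^2$ and the bound $\|S_nx-p\|\le k_n\|x-p\|$ give
$$\begin{aligned}
\|z_n-p\|^2&\le\gamma_n\|x_n-p\|^2\le\|x_n-p\|^2+\phi_n,\\
\|y_n-p\|^2&\le\big(\alpha_n+(1-\alpha_n)k_n^2\gamma_n\big)\|x_n-p\|^2\le\|x_n-p\|^2+\theta_n.
\end{aligned}$$
Thus $F\subset C_n\cap D_n\cap Q_n$. This intersection is closed and convex, because its defining inequalities are affine in $z$. So $x_{n+1}$ is defined, and (1.4) gives $F\subset Q_{n+1}$.

*Step 2: Lemma 2.2 applies to $\{z_n\}$.* Put $r_n=\|x_n-x_0\|$. Expanding the square shows that the inequality defining $Q_n$ is equivalent to
$$\|z-x_n\|^2\le\|z-x_0\|^2-r_n^2.\tag{2.3}$$
With $z=x_{n+1}$ this reads $\|x_{n+1}-x_n\|^2\le r_{n+1}^2-r_n^2$. Hence $\{r_n\}$ is nondecreasing, it has a limit $r\le d$, and $x_{n+1}-x_n\to0$.

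Since $x_{n+1}\in C_n\cap D_n$ and $\theta_n,\phi_n\to0$, both $y_n-x_{n+1}$ and $z_n-x_{n+1}$ tend to $0$. Therefore
$$z_{n+1}-z_n\to0,\qquad\|S_nz_n-x_n\|\le\frac{\|y_n-x_n\|}{1-a}\to0.$$
Lemma 2.2, with $y=x_0$, now provides $w\in F$ such that
$$\|w-x_0\|\le\limsup_{n\to\infty}\|S_nz_n-x_0\|=r.$$

*Step 3: convergence.* By Step 1, (2.3) holds for every $z\in F$. Taking $z=w$,
$$\|x_n-w\|^2\le r^2-r_n^2\to0.$$
Taking any $z=p\in F$ and letting $n\to\infty$,
$$\|p-w\|^2+\|w-x_0\|^2\le\|p-x_0\|^2.\tag{2.4}$$
So $w$ is the unique point of $F$ nearest to $x_0$. □

**Remark.** Theorem 2.3 contains [10, Theorem 2.2]. The bound $\beta_n\ge b$ disappears because $x_{n+1}\in D_n$ already gives $z_n-x_n\to0$. The choice $\beta_n=1$ gives the corresponding theorem of Kim and Xu [8].

We did not need to know that $F$ is closed and convex, and this also follows from the proof. Indeed, (2.4) says that $\langle p-w,x_0-w\rangle\le0$ for $p\in F$, hence for all $p\in\overline{\operatorname{co}}\,F$. If we start from $x_0\in\overline{\operatorname{co}}\,F$, then $p=x_0$ gives $x_0=w\in F$.

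## 3. Strong convergence for asymptotically nonexpansive semigroups

In this section $\Im$ is an asymptotically nonexpansive semigroup on $C$, $0<t_n\to\infty$, and $S_n,k_n$ are given by (1.2). Since $C$ is closed and convex, $S_n$ maps $C$ into $C$. By (iii), $1\le k_n\to1$, and $\|S_nx-p\|\le k_n\|x-p\|$ for $x\in C$ and $p\in F(\Im)$. Only Lemma 2.2 has to be replaced.

**Lemma 3.1.** *For every sequence $\{z_n\}$ in $C$ there is $w\in F(\Im)$ such that*
$$\|y-w\|\le\limsup_{n\to\infty}\|S_nz_n-y\|,\qquad y\in C.\tag{3.1}$$
*In particular, $F(\Im)\neq\emptyset$.*

*Proof.* Put $u_n=S_nz_n$ and $v_n=\frac1{t_n}\int_0^{t_n}\|T(s)z_n-u_n\|^2ds\in[0,d^2]$. Expanding the square about the mean $u_n$ gives
$$f(y):=\limsup_{n\to\infty}\frac1{t_n}\int_0^{t_n}\|T(s)z_n-y\|^2ds=\limsup_{n\to\infty}\big(\|u_n-y\|^2+v_n\big).$$
Take $w$ from Lemma 2.1. We have $f(w)\ge\limsup_nv_n$ and $f(y)\le\limsup_n\|u_n-y\|^2+\limsup_nv_n$, so (2.1) gives (3.1).

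Fix $h>0$. For $t_n>h$, split the following integral at $s=h$, and use $T(s)=T(h)T(s-h)$ on the second part:
$$\int_0^{t_n}\|T(s)z_n-T(h)w\|^2ds\le hd^2+L(h)^2\int_0^{t_n}\|T(s)z_n-w\|^2ds.$$
Dividing by $t_n$ and letting $n\to\infty$ yields $f(T(h)w)\le L(h)^2f(w)$. Hence, by (2.1),
$$\|T(h)w-w\|^2\le\big(L(h)^2-1\big)f(w)\to0\qquad(h\to\infty).$$
As each $T(s)$ is continuous, $T(s)w=\lim_{h\to\infty}T(s+h)w=w$. □

**Theorem 3.2.** *Let $\Im$ be an asymptotically nonexpansive semigroup on a nonempty bounded closed convex subset $C$ of a Hilbert space. Let $0<t_n\to\infty$, let $\alpha_n\in[0,a]$ for some $a<1$, and let $\beta_n\in[0,1]$. Then the sequence $\{x_n\}$ given by (1.1) and (1.2) is well defined and converges strongly to $P_{F(\Im)}(x_0)$.*

*Proof.* The proof of Theorem 2.3 uses only Lemma 2.2 and the following properties: $S_n(C)\subset C$, $1\le k_n\to1$, and $\|S_nx-p\|\le k_n\|x-p\|$ for $x\in C$, $p\in F$. These properties were verified above for $F=F(\Im)$. That proof therefore applies word for word, with Lemma 3.1 in place of Lemma 2.2. □

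**Remark.** Theorem 3.2 contains [10, Theorem 3.3]. The condition $t_n\to\infty$ is not repeated in the statement of that theorem, but it is used in its proof and cannot simply be omitted. For example, take $C=[0,1]$, $T(s)x=e^{-s}x$, $L=1$, $x_0=1$, $\alpha_n=0$ and $\beta_n=1$. Then
$$x_{n+1}=\frac12\Big(1+\frac{1-e^{-t_n}}{t_n}\Big)x_n,$$
which has a positive limit if $\sum t_n<\infty$, although $F(\Im)=\{0\}$.

The remarks in [10] on speed of convergence are not part of its theorems, and we make no claim about them.
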